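Claude

*Autonomous unpublished manuscript*

Research Article

# Exact Rates of Strong Consistency of Yu's Nearest Neighbor Density Estimator under Negative Dependence of Limited Order

Consider Yu's density estimator, with a deterministic number $m_n$ of neighbors on each side of a point where the common density of the observations is positive and Lipschitz. Zeng and Wu obtained almost sure rates close to $(\ln n/n)^{1/4}$ for negatively dependent samples. We study how far their conditions can be relaxed. For nondecreasing $m_n$, and under mild growth conditions on the sequences involved, we give a necessary and sufficient series test for a rate to hold whenever any $k_n$ observations from the $n$th on are negatively dependent. Under these conditions their theorem survives exactly when $k_n$ is at least of order $\sqrt{n\ln n}$. Over all pairwise negatively dependent samples, the almost sure error $o(n^{-1/5}\ln^a n)$ is attained by some nondecreasing $m_n$ if and only if $a>1/5$. The error $o(n^{-1/4}\ln^a n)$ is attained by some unrestricted $m_n$ if and only if $a>3/4$.

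## 1. Introduction and Lemmas

Yu [1] estimated the common density $f$ of observations $X_1,\dots,X_n$ from equally many neighbors on the two sides of a point $x$. Given a positive integer $m_n$, let $R_n^+$ and $R_n^-$ be the distances from $x$ to the $m_n$th nearest observation in $(x,\infty)$ and in $(-\infty,x]$, respectively. A radius is infinite if there is no such observation. The estimator is

$$f_n(x)=\frac{2m_n}{n(R_n^++R_n^-)}.\tag{1.1}$$

For negatively dependent observations, at a point where $f$ is positive and Lipschitz, Zeng and Wu [2] proved that

$$|f_n(x)-f(x)|=o(\tau_n)\quad\text{a.s.},\tag{1.2}$$

provided that $m_n\to\infty$, $\tau_n\to0$, $m_n/(n\tau_n)\to0$, and

$$\frac{m_n^2\tau_n^2}{n\ln n}\longrightarrow\infty.\tag{1.3}$$

Sufficient conditions of this kind are known under several forms of negative dependence. See Yang [3] for the usual nearest neighbor estimator under negative association, Wang and Hu [4] for widely orthant dependent samples, and Wang and Wu [5] for $m$-extended negatively dependent samples. Ba et al. [6] treat kernel estimators, and note that earlier work on pairwise negative dependence left the rates largely unexplored. The assumptions in these papers constrain arbitrarily large subfamilies of the sample. To our knowledge, it has not been determined how much of this is needed.

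We answer this question for (1.1) by examples and matching upper bounds. For nondecreasing $m_n$, dropping either of the two inequalities that define negative dependence lowers the best exponent to $1/5$. Under pairwise negative dependence, no deterministic $m_n$ recovers all the rates of [2]. The lower bounds concern the estimator (1.1), not arbitrary estimators. Our examples are identically distributed, as required in [2], but need not be stationary.

We begin with the definitions and lemmas.

**Definition 1.1** (see [7]). A finite family $\{X_i:i\in A\}$ is negatively lower orthant dependent (NLOD), respectively negatively upper orthant dependent (NUOD), if for all real $t_i$

$$P(X_i\le t_i,\ i\in A)\le\prod_{i\in A}P(X_i\le t_i),\quad\text{respectively}\quad P(X_i>t_i,\ i\in A)\le\prod_{i\in A}P(X_i>t_i).$$

It is negatively dependent (ND) if both hold. A sequence has one of these properties if all its finite subfamilies do.

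**Definition 1.2.** Let $k_n\ge2$ be a nondecreasing sequence of integers, or let $k_n\equiv\infty$. A sequence is ND$(k_n)$ if, for every $n$, every finite subfamily of $X_n,X_{n+1},\dots$ with at most $k_n$ members is ND.

Thus ND$(\infty)$ is ND, and ND$(2)$ is pairwise negative dependence (PND). For two variables the two inequalities are equivalent, so NLOD sequences and NUOD sequences are PND.

We use the following conditions.

- **(A1)** $f(x)>0$ and $f(t)-f(x)=O(|t-x|)$ as $t\to x$.
- **(A2)** $0<\tau_n\le1$, and the ratios $\tau_l/\tau_n$ with $n\le l\le2n$ are bounded away from $0$ and $\infty$.
- **(A3)** $m_n$ is nondecreasing, $m_n\to\infty$, $\limsup m_{2n}/m_n<2$, and $m_n/(n\tau_n)\to0$.
- **(A4)** Either $k_n\equiv\infty$ or $\limsup k_{2n}/k_n<2$.

Throughout, $r_n=m_n/n$, and $c,C$ are positive constants that may change from line to line. **The letter $N$ always denotes a power of two**, also in sums and limits.

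Let $F$ be the distribution function of $f$, and put $u=F(x)$ and $U_i=F(X_i)$. The $U_i$ are uniform on $[0,1]$. Conversely, uniform $U_i$ give variables $X_i=F^{-1}(U_i)$ with density $f$ and $F(X_i)=U_i$. Both maps preserve the properties in Definitions 1.1 and 1.2. Let $g_n$ be the estimator (1.1) computed from the $U_i$ at $u$.

**Lemma 1.3.** *Assume (A1), $\tau_n\le1$ and $r_n=o(\tau_n)$. On every sample path, $f_n(x)-f(x)=o(\tau_n)$ if and only if $g_n-1=o(\tau_n)$.*

*Proof.* Near $x$, $F$ is strictly increasing and $|F(x\pm t)-u|=f(x)t(1+O(t))$. Either relation therefore forces the radii of both samples to be $O(r_n)$. Then $f_n(x)=f(x)g_n(1+O(r_n))$. $\square$

For a uniform sample, $R_n^\pm$ will denote its radii at $u$. Let $Y_n^+(t)$ and $Y_n^-(t)$ count the $U_i$, $i\le n$, in $(u,u+t]$ and in $[u-t,u]$. Put $S_n(v)=\sum_{i\le n}(I(U_i\le v)-v)$. For fixed $0<t<\min(u,1-u)$,

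$$R_n^\pm\le t\iff Y_n^\pm(t)\ge m_n,\qquad |Y_n^\pm(t)-nt|=|S_n(u\pm t)-S_n(u)|\quad\text{a.s.}\tag{1.4}$$

The next lemma uses the factorial moment method of Schmidt, Siegel and Srinivasan [8]. Subtracting a tangent line retains the Chebyshev factor, which an exact series test requires.

**Lemma 1.4.** *Assume (A4), and let $0<a<1/2$. For a uniform ND$(k_n)$ sequence, $v\in[a,1-a]$ and $\Delta>0$,*

$$P(|S_n(v)|\ge\Delta)\le\frac{Cn}{\Delta^2}\exp\left\{-c\min\left(\frac{k_n\Delta}{n},\frac{\Delta^2}{n}\right)\right\},\tag{1.5}$$

*where $c$ and $C$ depend only on $a$ and $\{k_n\}$.*

*Proof.* First take $L$ uniform variables such that every subfamily of at most $k$ is ND, where $k\ge2$. Let $Z$ count those not exceeding $v$, and put $\mu=Lv$ and $\delta=\Delta/L$. We may suppose $\delta\le1$. Set

$$s=\min(k,\lfloor\mu\delta/4\rfloor),\qquad y=s\delta\ge\min(k\delta,aL\delta^2/4)-1.$$

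We claim that $P(Z\ge\mu+\Delta)\le Ce^{-y/4}/(L\delta^2)$. For $y<3$ this follows from $\operatorname{var}Z\le L$.

For $y\ge3$, consider the convex function $q(z)=\mu^{-s}\prod_{i=0}^{s-1}(z-i)_+$. Since $s\le k$, the lower orthant inequality gives $\mathbb Eq(Z)\le1$. Also $q(\mu)\ge1-s^2/(2\mu)$ and $q(\mu)\ge e^{-s^2/\mu}\ge e^{-y/4}$. The function

$$D(z)=q(z)-q(\mu)-q'(\mu)(z-\mu)$$

is nonnegative, is nondecreasing on $[\mu,\infty)$, and satisfies $\mathbb ED(Z)\le s^2/(2\mu)$. With $d_i=\Delta/(\mu-i)\ge\delta$ and $1+\delta\ge2^\delta$, we get

$$D(\mu+\Delta)=q(\mu)\Big[\prod_{i<s}(1+d_i)-1-\sum_{i<s}d_i\Big]\ge e^{-y/4}(2^y-1-y)\ge e^{-y/4}2^{y-1}.$$

Markov's inequality bounds the probability by $y^2e^{y/4}2^{-y}/(vL\delta^2)$. This proves the claim, because $\ln2>1/2$. The same argument applies to $L-Z$, using the upper orthant inequality. So (1.5) holds for this family, with $L,k$ in place of $n,k_n$.

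If $k_n\equiv\infty$ we are done. Otherwise choose $\theta\in[3/2,2)$ with $k_{2l}\le\theta k_l$ for large $l$, and let $N\le n<2N$. Split $\{1,\dots,n\}$ by the intervals $[N_d,2N_d)$, where $N_d=2^{-d}N$ and $0\le d\le\log_2N$. The $d$th group has at most $N_d$ members, and the first part applies to it with $k=k_{N_d}\ge c\theta^{-d}k_n$. Allot to it the deviation $\Delta_d=(1-\theta/2)(\theta/2)^d\Delta$. Then

$$\sum_d\Delta_d\le\Delta,\qquad\frac{k_{N_d}\Delta_d}{N_d}\ge\frac{ck_n\Delta}{n},\qquad\frac{\Delta_d^2}{N_d}\ge c\Big(\frac98\Big)^d\frac{\Delta^2}{n}.$$

Summing the bounds over $d$ gives (1.5). $\square$

Our examples start from the classical antithetic variates. For even $L$, choose a uniformly random perfect matching of $\{1,\dots,L\}$. Give each pair the values $V$ and $1-V$, using independent uniform variables $V$ for different pairs. We call the resulting vector $(V_1,\dots,V_L)$ an *antithetic block*. The vector $(1-V_1,\dots,1-V_L)$ has the same law.

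**Lemma 1.5.** *An antithetic block has the following properties.*

*(i) It is ND. If $v_i\in[0,1]$ for $i\in A$, and at least $s\ge2$ of these numbers are at most $1-a$, where $a>0$, then*

$$P(V_i\le v_i,\ i\in A)\le\exp\Big\{-\frac{a^2s^2}{5L}\Big\}\prod_{i\in A}v_i.$$

*(ii) For Borel sets $H_i$, the count $Z=\sum_iI(V_i\in H_i)$ satisfies $\operatorname{var}Z\le2\mathbb EZ$.*

*Proof.* A matched pair satisfies

$$P(V\le v,\ 1-V\le w)=(v+w-1)_+\le vw\{1-(1-v)(1-w)\}.$$

Conditioning on the matching gives NLOD, and symmetry gives NUOD.

Mark $s$ indices with $v_i\le1-a$. Every pair of two marked indices contributes an extra factor of at most $1-a^2$. For $l=0,\dots,\lfloor s/2\rfloor-1$, reveal the partner of a marked index whose partner is still unknown. The partner is marked with conditional probability at least $(s-2l-1)/L$. These bounds add up to $\lfloor s^2/4\rfloor/L\ge s^2/(5L)$, and successive conditioning proves (i).

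Given the matching, $Z$ is a sum of independent variables with values in $\{0,1,2\}$. Its conditional mean does not depend on the matching. This proves (ii). $\square$

The exponential factor in (i) leaves room for random dips in the distribution function.

**Lemma 1.6.** *Let $0<a<1/2$, $c_0=a^4/20$, $0<\delta\le a/2$ and $2\le k\le\infty$. Let $\psi_1,\dots,\psi_M$ be symmetric tent functions of height $\delta$, with nonoverlapping bases of length $4\delta$ in $[a,1-a]$. Let $B_1,\dots,B_M$ be independent Bernoulli variables with mean*

$$p=\frac{c_0}{1+L\delta^2}\exp\Big\{-\frac{\min(k\delta,L\delta^2)}{c_0}\Big\},\tag{1.6}$$

*independent of an antithetic block $(V_1,\dots,V_L)$. Define*

$$G(t)=t-\sum_{j=1}^M(B_j-p)\psi_j(t),\qquad U_i=G^{-1}(V_i).$$

*Then the $U_i$ are uniform and NLOD, and every subfamily of at most $k$ is ND.*

*Proof.* The map $G$ is an increasing homeomorphism of $[0,1]$, and $P(U_i\le t)=\mathbb EG(t)=t$.

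Fix $t_i\in(0,1)$ for $i\in A$. Let $s_j$ count the $i$ with $\psi_j(t_i)>0$, and put $s=\sum_js_j$. For these $s$ indices, $G(t_i)\in[a/2,1-a/2]$. Write

$$Q^-=\prod_{i\in A}\frac{G(t_i)}{t_i},\qquad Q^+=\prod_{i\in A}\frac{1-G(t_i)}{1-t_i}.$$

If $s\le1$, then $\mathbb EQ^\pm=1$, and both orthant inequalities follow by conditioning on $G$. Let $s\ge2$ and $\beta=a^2/20$. By Lemma 1.5(i) it suffices to prove

$$\mathbb EQ^\pm\le e^{\beta s^2/L},\tag{1.7}$$

where for $Q^+$ we may assume $s\le k$.

We have $Q^\pm\le\exp\{\pm\sum_jz_j^\pm(B_j-p)\}$ with deterministic $z_j^\pm\in[0,s_j\delta/a]$. For every real $z$,

$$\mathbb Ee^{z(B_j-p)}\le\exp\{p(e^z-1-z)\}\le\exp\{pz^2e^{\max(z,0)}\}.$$

Therefore

$$\mathbb EQ^-\le\exp\{ps^2\delta^2/a^2\},\qquad\mathbb EQ^+\le\exp\{pe^{s\delta/a}s^2\delta^2/a^2\}.$$

Since $c_0=a^2\beta$ and $p\delta^2\le c_0/L$, the first bound gives (1.7) for $Q^-$.

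Now let $s\le k$. If $s\le L\delta/(a\beta)$, then $s\delta/a\le\min(k\delta,L\delta^2)/c_0$, so the second bound and (1.6) give (1.7). If $s>L\delta/(a\beta)$, then $Q^+\le e^{s\delta/a}\le e^{\beta s^2/L}$ surely. $\square$

When $m_n$ is nondecreasing, $r_n$ can decrease only in tiny steps. The right endpoint of the estimator's window must then visit every possible location of a dip. The next lemma makes use of this.

**Lemma 1.7.** *Let $u,\lambda\in(0,1)$, let $k_n$ be as in Definition 1.2, and assume (A2). Let $m_n$ be nondecreasing, with $m_n\to\infty$ and $r_n\to0$. Put*

$$\rho_N=\min_{n\le2N}r_n,\qquad\mathcal J=\{N:\rho_{2N}\le\lambda\rho_N\}.$$

*Suppose that, for some $\varepsilon>0$,*

$$\sum_{N\in\mathcal J}\frac{\exp\{-\varepsilon\min(k_{2N}\rho_N\tau_N,\ N\rho_N^2\tau_N^2)\}}{N\rho_N^2\tau_N^3}=\infty.\tag{1.8}$$

*Then there is a uniform sequence, both NLOD and ND$(k_n)$, with $\limsup|g_n-1|/\tau_n>0$ a.s.*

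*Proof.* The minimum defining $\rho_N$ is attained at an index tending to infinity. Hence $\rho_N\to0$ and $N\rho_N\to\infty$. Put $a=\min(u,1-u)/2$, take $c_0$ from Lemma 1.6, and let $\eta=\min\{(1-\lambda)/8,c_0\varepsilon\}$. Define

$$\delta=\delta_N=\eta\max\{\rho_N\tau_N,\ \min(\rho_N,N^{-1/2})\}\le\eta\rho_N.$$

Then

$$N\delta\ge N\delta^2/\rho_N\ge\eta^2\min(N\rho_N,1/\rho_N)\longrightarrow\infty.\tag{1.9}$$

For each large $N\in\mathcal J$, generate $\{U_i:N<i\le2N\}$ by Lemma 1.6 with $L=N$ and $k=k_{2N}$. Use

$$M=\Big\lfloor\frac{(1-\lambda)\rho_N}{4\delta}\Big\rfloor\ge\frac{(1-\lambda)\rho_N}{8\delta}\ge1$$

tents in $[u+\lambda\rho_N,u+\rho_N]$. For different $N\in\mathcal J$ these intervals do not overlap. Take the blocks independent, and fill the remaining places with independent uniform variables. The sequence is NLOD. It is also ND$(k_n)$, because $k_n\le k_{2N}$ whenever the block $(N,2N]$ meets $[n,\infty)$.

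Let $E_N$ be the event that some $B_j$ in this block equals $1$. Then $P(E_N)\ge\min(1,Mp)/2$. If $N\delta^2\le1$, then $p\ge c$. If $N\delta^2>1$, then $\delta=\eta\rho_N\tau_N$, and $Mp$ is at least a constant multiple of the term of (1.8). So $\sum P(E_N)=\infty$, and by independence infinitely many $E_N$ occur a.s.

Condition on all the Bernoulli variables, and take a large $N$ for which $E_N$ occurs. Let $u+t$ be the center of a tent of this block with $B_j=1$. Let $n$ be the first index with $r_n\le t-\delta/16$. Since $\rho_{2N}<t-\delta/16<\rho_N$, we have $2N<n\le4N$. By monotonicity,

$$m_n\ge m_{n-1}>nt-n\delta/16-1.$$

Only this block is perturbed at $u+t$, and no block is perturbed on $[0,u]$. Hence the conditional mean of $Y_n^+(t)$ is

$$nt-N(1-p)\delta\le nt-n\delta/8<m_n-n\delta/16+1.$$

The conditional mean of $Y_n^-(r_n-\delta/32)$ is $m_n-n\delta/32$. By Lemma 1.5(ii), both conditional variances are at most $2m_n\le8N\rho_N$.

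By Chebyshev's inequality and (1.9), both counts are less than $m_n$ with conditional probability tending to $1$. In that case $R_n^++R_n^->2r_n+\delta/32$. As $r_n\le\rho_N$, this gives

$$g_n\le(1+\eta\tau_N/64)^{-1}.$$

Events whose probabilities tend to $1$ occur infinitely often with probability $1$. Since $\tau_N\ge c\tau_n$, the lemma follows. $\square$

**Lemma 1.8.** *Let $\tau_n\to0$, and let $m_n$ be arbitrary positive integers. Suppose that (1.2) holds for all independent samples whose common density satisfies (A1). Then $r_n=o(\tau_n)$ and $m_n\tau_n^2\to\infty$.*

*Proof.* Take $f(t)=(1-|t|)_+$ and $x=0$. If $R^\pm$ are the radii of the $X_i$, those of the $U_i$ are $R^\pm-(R^\pm)^2/2$. By hypothesis, the sum of the radii is $2r_n(1+o(\tau_n))$ a.s. for each of the two samples. Subtracting gives

$$o(r_n\tau_n)=\frac{(R^+)^2+(R^-)^2}{2}\ge\frac{(R^++R^-)^2}{4}\sim r_n^2.$$

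Thus $r_n=o(\tau_n)$.

Next identify the ends of $[0,1]$. The points $u,U_1,\dots,U_n$ cut the circle into $n+1$ uniform spacings. Take the $m_n$ spacings on each side of $u$. Their total length equals the sum of the radii of the $U_i$ whenever that sum is finite. Its density is

$$n\binom{n-1}{2m_n-1}z^{2m_n-1}(1-z)^{n-2m_n}\le\frac{Cn}{\sqrt{m_n}},$$

by Stirling's formula. For every $\eta>0$ and large $n$, it follows that $P(|g_n-1|\le\eta\tau_n)\le C\eta\tau_n\sqrt{m_n}$. The left side tends to $1$, so $m_n\tau_n^2\to\infty$. $\square$

The last lemma consists of the classical Rademacher–Menshov inequality and Menshov's example (see [9]). We include a proof of the form that we need.

**Lemma 1.9.** *(i) For a uniform PND sequence and $v\in[0,1]$,*

$$\mathbb E\max_{n\le N}S_n(v)^2\le N(1+\log_2N)^2.$$

*(ii) For every even $T$ there are orthonormal random variables $\varphi_1,\dots,\varphi_T$ such that $|\varphi_b|\le C\sqrt T$, with $C$ absolute, and*

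$$P\Big(\max_{b\le T}(\varphi_1+\dots+\varphi_b)\ge\pi^{-1}\sqrt T\ln T\Big)\ge1/24.$$

*Proof.* (i) The sum of the centered indicators over $l$ indices has variance at most $l$. Every initial segment is a disjoint union of dyadic intervals, at most one of each length. Apply the Cauchy–Schwarz inequality and sum over all dyadic intervals.

(ii) Let $P(W=j)=w_j=\gamma T/(T+|j|)^2$ for $j\in\mathbb Z$. The normalizing constant $\gamma$ lies in $[1/3,1]$. Put

$$\varphi_b=\frac1{\pi\sqrt{w_W}\,(W-b+1/2)}.$$

The sum $\sum_{d\in\mathbb Z}(d+1/2)^{-1}(d+l+1/2)^{-1}$ equals $\pi^2$ for $l=0$ and telescopes to $0$ for every other integer $l$. This gives orthonormality. The bound on $|\varphi_b|$ follows from $T+|W|\le2T+|W-b+1/2|$. With probability at least $1/24$ we have $T/2\le W\le T$, and then

$$\sum_{b=1}^W\varphi_b\ge\frac{\sqrt T}{\pi}\sum_{d=0}^{W-1}\frac1{d+1/2}\ge\frac{\sqrt T\ln T}{\pi}.\qquad\square$$

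## 2. Main Results

All sequences of observations below have a common density $f$. Put

$$\Lambda_n=\min\Big\{\frac{k_nm_n\tau_n}{n},\ \frac{m_n^2\tau_n^2}{n}\Big\}.$$

**Theorem 2.1.** *Assume (A1)–(A4). Then (1.2) holds for every ND$(k_n)$ sequence with density $f$ if and only if*

$$\sum_{n=1}^\infty\frac{e^{-\varepsilon\Lambda_n}}{m_n^2\tau_n^3}<\infty\quad\text{for every }\varepsilon>0.\tag{2.1}$$

*If (2.1) fails, there is a sequence with density $f$, both NLOD and ND$(k_n)$, such that $\limsup|f_n(x)-f(x)|/\tau_n>0$ a.s.*

**Corollary 2.2.** *Assume (A1)–(A3).*

*(i) Consider any one of the classes PND, NLOD, NUOD, or ND$(k)$ with $k$ fixed and finite. Then (1.2) holds throughout the class if and only if $\sum_nm_n^{-2}\tau_n^{-3}<\infty$.*

*(ii) If $\tau_n=O(n^{-\gamma})$ for some $\gamma>0$, then (1.2) holds for all ND sequences if and only if (1.3) holds.*

The next theorem identifies the order of negative dependence that the result of [2] requires.

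**Theorem 2.3.** *Assume (A1) and (A4). The following are equivalent.*

*(a) For all $m_n,\tau_n$ satisfying (A2), (A3) and (1.3), every ND$(k_n)$ sequence with density $f$ satisfies (1.2).*

*(b) $\liminf_{n\to\infty}k_n/\sqrt{n\ln n}>0$.*

Finally we optimize over $m_n$, without assuming (A3). Say that a deterministic sequence $m_n$ *attains* $\tau_n$ if (1.2) holds for all $f,x$ satisfying (A1) and all PND sequences with density $f$.

**Theorem 2.4.** *Let $\tau_n$ be regularly varying with negative index.*

*(i) Some nondecreasing $m_n$ attains $\tau_n$ if and only if*

$$\sum_{n=1}^\infty\frac1{n^2\tau_n^5}<\infty.\tag{2.2}$$

*The same is true with NLOD or NUOD in place of PND.*

*(ii) Some $m_n$, not necessarily monotone, attains $\tau_n$ if and only if*

$$\sum_{n=1}^\infty\frac{\ln^2n}{n^2\tau_n^4}<\infty.\tag{2.3}$$

**Remark 2.5.** Let $k_n=1+\lceil n^\kappa\rceil$, $m_n=\lceil n^\alpha\rceil$ and $\tau_n=n^{-\gamma}$, where $0\le\kappa<1$ and $0<\gamma<1-\alpha<1$. Then (2.1) holds exactly when $2\alpha-3\gamma>1$ or $\alpha-\gamma>\max(1/2,1-\kappa)$. As $\alpha$ varies, the supremum of these exponents $\gamma$ is

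$$\max\{1/5,\ \min(\kappa/2,1/4)\}.$$

So negative dependence of order $n^{2/5}$ gives no better exponent than pairwise negative dependence. Under limited independence, by contrast, order $\ln n$ already suffices for polynomially small Chernoff bounds [8].

**Remark 2.6.** The assumption $f(x)>0$ is used in the proofs of [2] but is missing from the statements there. It cannot be omitted. For independent observations with $f(t)=|t|$ on $[-1,1]$, take $x=0$, $m_n=\lceil n^{3/4}\rceil$ and $\tau_n=n^{-1/5}$. All the other hypotheses hold. Both radii are asymptotic to $\sqrt{2r_n}$ in probability, so $f_n(0)$ is of order $n^{-1/8}$.

*Proof of Theorem 2.1.* By Lemma 1.3 we may work with uniform observations. Each of $m_n$, $\tau_n$ and $\Lambda_n$ changes by a bounded factor on $[N,2N]$. So (2.1) is equivalent to

$$\sum_N\frac{Ne^{-\varepsilon\Lambda_N}}{m_N^2\tau_N^3}<\infty\quad\text{for every }\varepsilon>0.\tag{2.4}$$

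Assume (2.4). Fix $\eta\in(0,1)$ and put $h=\eta\tau_N$. Partition the integers in $[N,2N]$ according to the values of $\lfloor\log_{1+h}n\rfloor$ and $\lfloor\log_{1+h}m_n\rfloor$. Both are nondecreasing in $n$. We thus obtain at most $C/h$ intervals $[l,l']$, each with $l'\le(1+h)l$ and $m_{l'}\le(1+h)m_l$.

For such an interval let $t_1=r_l(1+h)^{-2}$ and $t_2=r_l(1+h)^2$. Suppose that, for both signs,

$$Y_{l'}^\pm(t_1)<m_l,\qquad Y_l^\pm(t_2)\ge m_{l'}.\tag{2.5}$$

The counts are nondecreasing in $n$, so $t_1<R_n^\pm\le t_2$ for all $n\in[l,l']$. Consequently $(1+h)^{-3}\le g_n\le(1+h)^3$ for these $n$.

We have $l't_1\le m_l-hm_l/2$ and $lt_2\ge m_{l'}+hm_l$. By (1.4), the failure of (2.5) therefore implies $|S_i(v)|\ge hm_N/4$ for some $i\in\{l,l'\}$ and some $v\in\{u,u\pm t_1,u\pm t_2\}$. By Lemma 1.4, for large $N$ the probability that (2.5) fails on some interval is at most

$$\frac Ch\cdot\frac{N}{h^2m_N^2}\,e^{-c\eta^2\Lambda_N}.$$

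This is summable by (2.4). The Borel–Cantelli lemma gives $\limsup|g_n-1|/\tau_n\le7\eta$ a.s., and letting $\eta\to0$ proves (1.2).

Conversely, suppose that (2.4) fails. By (A3) there is $\lambda<1$ with $r_{2n}\le\lambda r_n$ for large $n$. Applying this at an index attaining $\rho_N$ shows that every large $N$ belongs to $\mathcal J$. Since $\rho_N\le m_N/N$ and $k_{2N}\le Ck_N$, condition (1.8) holds for some $\varepsilon>0$. Lemmas 1.7 and 1.3 give the required sequence. $\square$

*Proof of Corollary 2.2.* If $k_n$ is constant and finite, $\Lambda_n$ is bounded. This proves (i) for PND, ND$(k)$ and NLOD. The reflection $X_i\mapsto-X_i$ gives the NUOD case.

For (ii), $\Lambda_n=m_n^2\tau_n^2/n$. Since $\tau_n\ge1/n$ eventually, (1.3) implies (2.1). Conversely, the terms of (2.4) equal $e^{-\varepsilon\Lambda_N}/(\tau_N\Lambda_N)$. If they are bounded, then $\Lambda_Ne^{\varepsilon\Lambda_N}\ge cN^\gamma$, so $\liminf\Lambda_N/\ln N\ge\gamma/\varepsilon$. As $\varepsilon$ is arbitrary, (1.3) follows. $\square$

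*Proof of Theorem 2.3.* Conditions (b) and (1.3) give $\Lambda_n/\ln n\to\infty$, which implies (2.1). Thus (b) implies (a).

If (b) fails, then by monotonicity it fails along powers of two. Choose $\ell_n\uparrow\infty$, with $\ell_n=O(\ln n)$ and $\ell_{2n}\le2\ell_n$, so slowly that $\liminf k_N\ell_N/\sqrt{N\ln N}=0$. Take $m_n=\lceil n^{2/3}\rceil$ and, for large $n$,

$$\tau_n=\ell_nn^{-1/6}\sqrt{\ln n}.$$

Then (A2), (A3) and (1.3) hold. However, $\Lambda_N=o(\ln N)$ along a subsequence, while $N/(m_N^2\tau_N^3)=N^{1/6-o(1)}$. Hence (2.4) fails, and so does (a). $\square$

*Proof of Theorem 2.4(i).* We use standard facts on regular variation [10]. Let $-\gamma$ be the index of $\tau_n$. After changing finitely many terms we may assume (A2).

If (2.2) holds, then $\gamma\le1/5$. Choose a slowly varying $\eta_n\to0$ so slowly that $\sum n^{-2}\eta_n^{-2}\tau_n^{-5}<\infty$. Then

$$m_n=\max_{l\le n}\lceil l\eta_l\tau_l\rceil\sim n\eta_n\tau_n$$

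satisfies (A3), and it attains $\tau_n$ by Corollary 2.2(i).

Suppose that (2.2) fails and that a nondecreasing $m_n$ attains $\tau_n$. Then $\gamma\ge1/5$. If $\gamma>1/5$, we replace $\tau_n$ by the eventually larger sequence $n^{-1/5}$. So we may assume $\gamma=1/5$.

By Lemma 1.8, $m_n\to\infty$ and $\rho_N\le r_N=o(\tau_N)$. Hence the numbers $z_N=(N\rho_N^2\tau_N^3)^{-1}$ have infinite sum. Monotonicity of $m_n$ gives $\rho_{2N}\ge\rho_N/2$, and

$$z_{2N}/z_N=(2^{-2/5}+o(1))(\rho_N/\rho_{2N})^2.$$

Take $\lambda=0.9$. For all $N$ from some $N_0$ on, $z_{2N}\le4z_N$, and $z_{2N}\le0.95z_N$ if $N\notin\mathcal J$. Summing gives, for every $N_1$,

$$0.05\sum_{N_0\le N\le N_1}z_N\le z_{N_0}+4\sum_{N\in\mathcal J}z_N.$$

Thus (1.8) holds with $k_n\equiv2$, and Lemma 1.7 gives a contradiction. All the sequences used in this argument are NLOD, and their reflections are NUOD. This proves the last assertion as well. $\square$

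*Proof of Theorem 2.4(ii).* Condition (2.3) is equivalent to $\sum_N\ln^2N/(N\tau_N^4)<\infty$. Suppose that it holds. Choose $s_N=o(\tau_N)$ such that

$$\sum_N\frac{\ln^2N}{Ns_N^2\tau_N^2}<\infty,\tag{2.6}$$

and let $m_n=\lceil ns_N\rceil$ for $N<n\le2N$. Fix $\eta\in(0,1)$ and put $h=\eta\tau_N$. By (2.6), $Ns_Nh\to\infty$.

By Lemma 1.9(i), (2.6) and the Borel–Cantelli lemma, almost surely for large $N$,

$$\max_{n\le2N}|S_n(v)|\le Ns_Nh/4\quad\text{for }v\in\{u,\ u\pm(1-h)s_N,\ u\pm(1+h)s_N\}.$$

Then (1.4) gives $(1-h)s_N<R_n^\pm\le(1+h)s_N$ for $N<n\le2N$. Since $r_n=s_N(1+o(h))$, we get $|g_n-1|\le2h$ for large $N$. As $\eta$ is arbitrary, Lemma 1.3 shows that $m_n$ attains $\tau_n$.

Now suppose that (2.3) fails and that some $m_n$ attains $\tau_n$. As in (i), we may assume that the index is $-1/4$. Lemma 1.8 gives

$$r_n=o(\tau_n),\qquad m_n\tau_n^2\to\infty.\tag{2.7}$$

We construct a uniform PND sequence for which (1.2) fails at $u=1/2$. The plan is to bias consecutive groups by Menshov's variables and to cancel the positive correlation within each group. Narayanan [11] used a similar plan for pairwise independent random walks.

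Take $N\ge N_0$, with $N_0$ large. In particular, $\tau_{2N}\le\tau_N\le1/8$. Let $T$ be the power of two with $N^{1/8}/2<T\le N^{1/8}$. Split $(N,2N]$ into $T$ consecutive groups of length $L=N/T$. Take $\varphi_1,\dots,\varphi_T$ from Lemma 1.9(ii), and an independent $\sigma\in\{-1,0,1\}$ with

$$P(\sigma=1)=P(\sigma=-1)=\frac{p_N}2,\qquad p_N=\min\Big\{1,\frac{\ln^2T}{16N\tau_N^4}\Big\}.$$

Put $\xi_b=\sigma\tau_N\sqrt T\varphi_b/\ln T$. Then $|\xi_b|\le C\tau_NT\le1/2$, and

$$\mathbb E\xi_b=0,\qquad\mathbb E\xi_b\xi_{b'}=0\quad(b\ne b'),\qquad\tau_N^2\,\mathbb E\xi_b^2\le\frac1{16L}.\tag{2.8}$$

Let $\psi(u+t)=t$ for $|t|\le\tau_N$ and $\psi(u+t)=0$ for $|t|\ge2\tau_N$, with linear interpolation between. The map $G_b(t)=t+\xi_b\psi(t)$ is an increasing homeomorphism of $[0,1]$. Fill the $b$th group with $U_i=G_b^{-1}(V_i)$, using a new independent antithetic block of length $L$. Do this independently for different $N$, and let $U_1,\dots,U_{N_0}$ be further independent uniform variables.

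By (2.8), each $U_i$ is uniform, and any two variables from different groups are independent. Two distinct members of one antithetic block satisfy

$$P(V_i\le v,V_j\le w)=vw-\frac{\min\{vw,(1-v)(1-w)\}}{L-1}.$$

If $\psi(s)\psi(t)\ne0$, then $G_b(s),G_b(t)\in[1/4,3/4]$. So for distinct $i,j$ in the $b$th group, (2.8) gives

$$P(U_i\le s,U_j\le t)\le st+\psi(s)\psi(t)\mathbb E\xi_b^2-\frac{I(\psi(s)\psi(t)\ne0)}{16L}\le st.$$

Thus the sequence is PND.

Let $\xi^{(i)}$ be the variable $\xi_b$ of the group containing $i$, with $\xi^{(i)}=0$ for $i\le N_0$. Put $D_n=\sum_{i\le n}\xi^{(i)}$. With probability at least $p_N/48$, we have both $\sigma=1$ and the event in Lemma 1.9(ii). Then $D_{N+bL}-D_N\ge N\tau_N/\pi$ for some $b$, and therefore

$$|D_n|/n\ge\tau_N/(4\pi)\quad\text{for some }n\in[N,2N].\tag{2.9}$$

The events involving $\sigma$ and the $\varphi_b$ are independent for different $N$, and $\sum p_N=\infty$. So (2.9) holds for infinitely many $N$ a.s.

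Condition on all the $\xi^{(i)}$, and take such $N$ and $n$. For $0\le t\le\tau_N$, the count $Y_n^\pm(t)$ has conditional mean $(n+D_n)t$. By Lemma 1.5(ii), its conditional variance is at most twice that mean.

Put $h=\tau_N/100$. By (2.7), both numbers $(1\pm h)m_n/(n+D_n)$ are at most $\tau_N$ for large $N$. By Chebyshev's inequality, both radii lie between these numbers with conditional probability at least $1-C/(m_nh^2)$, which tends to $1$ by (2.7). In that case

$$g_n=\frac{1+D_n/n}{1+h'}\quad\text{with }|h'|\le h,$$

and (2.9) gives $|g_n-1|\ge\tau_N/20$. This happens infinitely often with probability $1$, so $m_n$ does not attain $\tau_n$. $\square$
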